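# Why is GCV optimal out of sample? A short proof via the error variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regression on preselected predictors, tuned by generalized cross-validation (GCV), is used for nowcasting with large data sets. Ferrara and Simoni (2023) give a rate at which GCV tracks the out-of-sample prediction error and deduce that the GCV choice of penalty is optimal. This paper gives a short, self-contained proof. It shows that both criteria are close to the error variance, using one deterministic lemma and a few moment calculations. The stated rates are recovered in full when the selected set is held fixed and the second-moment matrix is bounded in Frobenius norm. Two examples show that the statement is false in general under the other readings of its hypotheses, for which corrected rates are proved.

## 1 Introduction

Forecasters who use alternative data, such as Google searches, often have more predictors than observations. Ferrara and Simoni (2023), FS hereafter, propose to screen the predictors, fit a Ridge regression on those retained, and choose the penalty by GCV (Golub, Heath and Wahba, 1979). Their principal out-of-sample (OOS) result is the optimality of this choice, stated in their Theorems 3.2 and 3.3. It is the result proved here.

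The proof rests on one observation. The FS rate is large enough to bound the distance from *each* criterion, GCV and the OOS error, to the error variance $\sigma^2$. The two criteria therefore never have to be matched term by term.

The FS statement leaves two points open, and it is not true on every reading. It assumes that the second-moment matrix $\Sigma$ of the selected predictors is "bounded" without naming a norm. It also takes expectations as if the selected set were given. Write $T$ for the sample size, $N$ for the number of candidate predictors, $p$ for the number selected, and $\gamma$ for the exponent in the source condition. The results are as follows.

| Selected set | Norm bounding $\Sigma$ | Status of the FS rate |
|---|---|---|
| Held fixed | Frobenius or trace | Proved in full (Corollary 3.1). |
| Held fixed | Operator | Proved if $p=O(T^{2/3})$ or $\gamma\le1$. False in general (Example 1). Theorem 3.1 gives a rate valid in all cases. |
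| Chosen on the estimation sample | Any of these | Proved if $N=O(T^{2/3})$, or if the errors are sub-Gaussian and $p\log N=O(T^{2/3})$ (Proposition 3.1). False in general (Example 2). |

In-sample optimality of GCV is studied by Li (1986) and Carrasco and Rossi (2016), and its OOS behavior for choosing among least squares models by Leeb (2008). For Ridge regression, OOS consistency is established by Hastie et al. (2022), Patil et al. (2021) and Shinkyu (2026). Rates are given by Misiakiewicz and Saeed (2024) and Stark and Dörnemann (2026). These Ridge results use random matrix methods to follow a risk that need not approach $\sigma^2$. They assume independent observations and have no selection step, so they do not contain the FS theorem. The FS proofs are in a supplement that I have not seen. I worked from the statements and use none of their lemmas.

The tools below are standard. The bias–variance split is the usual one in random design, see e.g. Hsu, Kakade and Zhang (2014) and Mourtada and Rosasco (2022). The bias bound uses the interpolation inequality of regularization theory (Engl, Hanke and Neubauer, 1996). Proposition 3.1 combines a Gaussian averaging device of Hsu, Kakade and Zhang (2012) with a union bound over models, as in Belloni and Chernozhukov (2013).

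Section 2 describes the procedure and Section 3 states the results. Section 4 presents the examples and Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The nowcasting equation

The model is
$$Y_t=X_t'\beta_*+\varepsilon_t,\qquad t=1,\dots,T,$$
where $X_t\in\mathbb R^N$, $N\ge2$, collects a constant, the official variables and the alternative data. In matrix form, $Y=X\beta_*+\varepsilon$. Let $M^*$ be the support of $\beta_*$. The model may change with $T$, but the constants in the assumptions do not.

**Assumption 1.** *(i) Given $X$, the errors are independent with mean zero and variance $\sigma^2$, and $\mathbf E\varepsilon_t^4\le C_1$. (ii) $(Y_{T+1},X_{T+1})$ is a new copy of $(Y_t,X_t)$, independent of the data used for selection and estimation.*

For a vector, $\|\cdot\|$ is the Euclidean norm and $\|y\|_T^2:=y'y/T$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

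### 2.2 Step 1: preselection

FS keep the official variables. They add each other predictor whose t-statistic, in a regression that controls for the official variables, exceeds a threshold $\lambda$ in absolute value. The results below allow any selection rule.

Let $\widehat M$ be the selected set, and write
$$p:=|\widehat M|,\qquad q:=p/T,\qquad Z:=X_{\widehat M},\qquad b:=(\beta_{*,j})_{j\in\widehat M},\qquad S:=Z'Z/T .$$
Let $\Sigma$ be the $\widehat M\times\widehat M$ submatrix of $\mathbf E[X_tX_t']$, and put $\delta:=\|S-\Sigma\|$.

**Assumption 2.** *(i) $p<T$ and $\Pr(M^*\subseteq\widehat M)\to1$. (ii) $\|\Sigma\|\le L$. (iii) $\Pr(\delta\le C\sqrt q)\to1$. (iv) $b=\Sigma^{\gamma/2}w$ with $\gamma>0$ and $\|w\|\le W$.*

These conditions come from Assumption 5 and Theorem 3.2 of FS, with the weakest norm in (ii). As there, sure screening is a hypothesis. No other restriction is placed on the serial dependence of $X_t$. If $\gamma>2$, the factor $\Sigma^{\gamma/2-1}$ can be absorbed in $w$. From now on $\gamma\le2$, so that $\gamma$ is the $\widetilde\gamma$ of FS.

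Assumption 5(ii) of FS equates a conditional mean of $X_{t,\widehat M}X_{t,\widehat M}'$ with $\Sigma$, which treats $\widehat M$ as given. The next assumption makes this reading explicit.

**Assumption 3 (selected set held fixed).** *Assumption 1(i) also holds given $\mathcal F:=\sigma(X,\widehat M)$, and $\mathbf E[S\mid\widehat M]=\Sigma$.*

It is satisfied if $\widehat M$ is nonrandom or is computed from an independent sample. Section 3.3 drops it.

### 2.3 Step 2: Ridge regression

For $\alpha>0$, let
$$\widehat b_\alpha:=(S+\alpha I)^{-1}Z'Y/T,\qquad H:=Z(S+\alpha I)^{-1}Z'/T .$$
The two criteria are
$$GCV(\alpha):=\frac{\|Y-Z\widehat b_\alpha\|_T^2}{(1-\operatorname{tr}H/T)^2},\qquad
\rho^2(\alpha):=\mathbf E\big[(Y_{T+1}-X_{T+1,\widehat M}'\widehat b_\alpha)^2\,\big|\,X,Y,\widehat M\big].$$
Fix nonrandom $0<a\le\bar a$, which may depend on $T$. Let $\widehat\alpha$ minimize $GCV$ and $\alpha^*$ minimize $\rho^2$ over $[a,\bar a]$.

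## 3 Theoretical Properties

### 3.1 In-sample fit and out-of-sample error

Let $P$ be the orthogonal projection on the columns of $Z$. Let $D$ be the positive part of $\Sigma-S$, obtained by setting its negative eigenvalues to zero. Define
$$\eta:=\|P\varepsilon\|_T,\qquad v_\alpha:=(S+\alpha I)^{-1}Z'\varepsilon/T,\qquad B_\alpha:=(L+\delta)W^2(\alpha+\delta)^\gamma .$$
The first result is deterministic. It holds for all penalties at once and for any selection rule.

**Lemma 3.1.** *Suppose that Assumptions 1 and 2(ii), (iv) hold. On the event $M^*\subseteq\widehat M$, for every $\alpha>0$,*
$$0\le\rho^2(\alpha)-\sigma^2\le2\eta^2+2B_\alpha+2v_\alpha'Dv_\alpha. \tag{3.1}$$
*If also $q\le1/2$, then*
$$|GCV(\alpha)-\sigma^2|\le4\big|\|\varepsilon\|_T^2-\sigma^2\big|+4\eta^2+8B_\alpha+6\sigma^2q. \tag{3.2}$$

The proof is in Appendix A.1.

### 3.2 Out-of-sample evaluation of GCV

Define
$$\Delta:=\sup_{\alpha\in[a,\bar a]}\Big(|\rho^2(\alpha)-\sigma^2|+|GCV(\alpha)-\sigma^2|\Big).$$
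For a random rate $r$, the notation $U=\mathcal O_p(r)$ means that $U/r$ is bounded in probability.

**Theorem 3.1.** *Under Assumptions 1–3, with $\tau:=\min\{\operatorname{tr}\Sigma,\;p\sqrt q\}$,*
$$\Delta=\mathcal O_p\Big(\frac1{\sqrt T}+(\bar a+\sqrt q)^\gamma+\frac{\tau}{aT}\Big).$$

The proof is in Appendix A.2. To compare with FS, put
$$\psi:=\bar a^{\gamma}+\frac1{a\sqrt T}+\frac1{\sqrt T}+q\,a^{\gamma-2}.$$
For $a=\bar a=\alpha$, this is their pointwise rate. For their interval, $a=\underline\alpha T^{-1/2+\underline u}$ and $\bar a=\overline\alpha_T$ with $0<\underline u<1/2$, it has the order of their uniform rate
$$r_T=\overline\alpha_T^{\gamma}+T^{-\underline u}+q\,T^{(2-\gamma)(1-2\underline u)/2}.$$

**Corollary 3.1 (Theorems 3.2 and 3.3 of FS).** *Let Assumptions 1–3 hold, together with any one of the following: (a) $\|\Sigma\|_F\le L$; (b) $p=\mathcal O_p(T^{2/3})$; (c) $\gamma\le1$. Then each of*
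$$\sup_{\alpha\in[a,\bar a]}|\rho^2(\alpha)-GCV(\alpha)|,\qquad|\rho^2(\widehat\alpha)-\rho^2(\alpha^*)|,\qquad|GCV(\widehat\alpha)-\rho^2(\widehat\alpha)|$$
*is $\mathcal O_p(\psi)$.*

The proof is in Appendix A.3. The FS bounds have a further term for the probability that the events in Assumption 2(i) and (iii) fail. It is not needed, because events of vanishing probability do not affect an $\mathcal O_p$ statement.

The proof never uses the fact that $\widehat\alpha$ minimizes GCV. At this rate, every data-dependent penalty in $[a,\bar a]$ is optimal.

### 3.3 Selection on the estimation sample

When $\widehat M$ depends on $\varepsilon$, the selected predictors can capture more of the noise. The quantity $\eta^2$ measures the cost. Call the errors sub-Gaussian if $\mathbf E[e^{u'\varepsilon}\mid X]\le e^{K^2\|u\|^2/2}$ for all $u$ and some constant $K$. This is Assumption 1(iii) of FS.

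**Proposition 3.1.** *Let Assumptions 1 and 2 hold, and let $\Pr(q\le1/2)\to1$. For any selection rule,*
$$\Delta=\mathcal O_p\Big(\frac1{\sqrt T}+(\bar a+\sqrt q)^\gamma+\eta^2\Big(1+\frac{\sqrt q}{a}\Big)\Big).$$
*Here $\eta^2=\mathcal O_p(N/T)$, and $\eta^2=\mathcal O_p(q\log N)$ if the errors are sub-Gaussian. The conclusions of Corollary 3.1 hold if $N=O(T^{2/3})$, or if the errors are sub-Gaussian and $p\log N=\mathcal O_p(T^{2/3})$.*

The proof is in Appendix A.4.

## 4 Two Examples

These examples are not used in the proofs. They show that Corollary 3.1 fails if conditions (a)–(c) are all dropped, or if Assumption 3 is dropped.

In both, the observations are i.i.d., the errors are $\mathcal N(0,1)$ and independent of the predictors, $\gamma=2$, and $p\sim T^{9/10}$. The interval is given by $a=T^{-1/4}$ and $\bar a=a\log T$. It is admissible in FS, and $\psi\to0$. Claims about the sample hold with probability tending to one. The verifications are in Appendix A.5.

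**Example 1 (operator norm).** Let $p=N=\lceil T^{9/10}\rceil$, with every predictor retained. Let $X_t=(1,\xi_tg_t')'$, where $g_t\sim\mathcal N(0,I_{p-1})$ is independent of $\xi_t>0$. With probability $1-T^{-2}$, set $\xi_t^2=a$. Otherwise, give $\xi_t^2$ the value that makes $\mathbf E\xi_t^2=\sqrt q$. Take $\beta_*=p^{-1/2}\Sigma\mathbf 1$, where $\mathbf 1$ is a vector of ones.

Assumptions 1–3 hold. Yet, uniformly on $[a,\bar a]$,
$$GCV(\alpha)\to1\qquad\text{and}\qquad\rho^2(\alpha)\to\infty .$$
At $\alpha=a$, the term $\tau/(aT)$ in Theorem 3.1 is attained.

**Example 2 (t-statistics on the estimation sample).** Let $Y_t=1+x_{t,1}+\varepsilon_t$ with $x_{t,1}\sim\mathcal N(0,1)$. The constant is the only official variable. The threshold is $\lambda=\sqrt{(T-2)/3}$, so a predictor passes when its sample correlation with $Y$ exceeds $1/2$ in absolute value.

Add $\lceil T^{9/10}/\pi_T\rceil$ independent irrelevant $\mathcal N(0,1/T)$ predictors, where $\pi_T>0$ is the probability that one of them passes. Keep at most $T/2$ predictors, so that $p<T$ always. This cap is inactive with probability tending to one.

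Assumptions 1 and 2 hold, and $\operatorname{tr}\Sigma\le3$. Yet, uniformly on $[a,\bar a]$,
$$GCV(\alpha)\to0\qquad\text{and}\qquad\rho^2(\alpha)\ge1 .$$
This is the known optimism of cross-validation after selection on the same data, see e.g. Ambroise and McLachlan (2002).

## 5 Conclusions

The OOS optimality of GCV stated by FS holds because both criteria approach $\sigma^2$. With the selected set held fixed and $\Sigma$ bounded in Frobenius norm, their rates hold for every $\gamma>0$ and $p<T$.

Under the other readings, the examples refute their Theorem 3.2 and part (ii) of their Theorem 3.3. Theorem 3.1 and Proposition 3.1 supply valid rates in their place. I do not determine whether part (i) of their Theorem 3.3, taken alone, survives outside the cases proved here.

## A Appendix

### A.1 Proof of Lemma 3.1

Put $R:=\alpha(S+\alpha I)^{-1}$. Since $Y=Zb+\varepsilon$, we have $\widehat b_\alpha-b=v_\alpha-Rb$ and $Zv_\alpha=H\varepsilon$. Since $0\preceq H\preceq P$, both $\|H\varepsilon\|_T$ and $\|(P-H)\varepsilon\|_T$ are at most $\eta$.

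*Bias.* Let $u$ be a unit vector and $z=Ru$. Then $\|z\|\le1$ and $\|\Sigma z\|\le\|SR\|+\delta\le\alpha+\delta$. Hölder's inequality in an eigenbasis of $\Sigma$ gives
$$|u'Rb|=|w'\Sigma^{\gamma/2}z|\le W\|\Sigma z\|^{\gamma/2}\|z\|^{1-\gamma/2}\le W(\alpha+\delta)^{\gamma/2}.$$
Thus $\|Rb\|^2\le W^2(\alpha+\delta)^\gamma$. As $\|\Sigma\|$ and $\|S\|$ are at most $L+\delta$, both $(Rb)'\Sigma Rb$ and $\|ZRb\|_T^2$ are at most $B_\alpha$.

*OOS error.* By Assumption 1(ii),
$$\rho^2(\alpha)-\sigma^2=(v_\alpha-Rb)'\Sigma(v_\alpha-Rb)\le2v_\alpha'\Sigma v_\alpha+2B_\alpha .$$
Now $\Sigma\preceq S+D$ and $v_\alpha'Sv_\alpha=\|H\varepsilon\|_T^2\le\eta^2$. This proves (3.1).

*GCV.* The residual has the orthogonal decomposition
$$Y-Z\widehat b_\alpha=(I-P)\varepsilon+\big[(P-H)\varepsilon+ZRb\big].$$
In the norm $\|\cdot\|_T$, the first part has square $\|\varepsilon\|_T^2-\eta^2$, and the second has square at most $2\eta^2+2B_\alpha$. So the numerator of GCV is within $\eta^2+2B_\alpha$ of $\|\varepsilon\|_T^2$. Since $0\le\operatorname{tr}H/T\le q\le1/2$,
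$$1\le(1-\operatorname{tr}H/T)^{-2}\le1+6q\le4 .$$
This proves (3.2). ∎

### A.2 Proof of Theorem 3.1

We may work on the event where $M^*\subseteq\widehat M$ and $\delta\le C\sqrt q$. There $B_\alpha$, and also $q\le q^{\gamma/2}$, are at most a constant times $(\bar a+\sqrt q)^\gamma$. Each moment bound below gives an $\mathcal O_p$ bound by Markov's inequality, applied conditionally where needed.

*The noise terms.* By Assumptions 1 and 3,
$$\mathbf E\big(\|\varepsilon\|_T^2-\sigma^2\big)^2\le C_1/T,\qquad\mathbf E[\eta^2\mid\mathcal F]=\sigma^2\operatorname{tr}P/T\le\sigma^2q .$$

For the last term of (3.1), put $f:=Z'\varepsilon/T$. Then $\mathbf E[ff'\mid\mathcal F]=\sigma^2S/T$, so for $x>0$,
$$\mathbf E\big[\|D^{1/2}(S+xI)^{-2}f\|^2\mid\mathcal F\big]=\frac{\sigma^2}{T}\operatorname{tr}\big(DS(S+xI)^{-4}\big)\le\frac{\sigma^2\operatorname{tr}D}{Tx^3}.$$
Since $v_\alpha=\int_\alpha^\infty(S+xI)^{-2}f\,dx$, Minkowski's inequality gives
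$$\mathbf E\Big[\sup_{\alpha\ge a}v_\alpha'Dv_\alpha\,\Big|\,\mathcal F\Big]\le\frac{\sigma^2\operatorname{tr}D}{T}\Big(\int_a^\infty x^{-3/2}dx\Big)^2=\frac{4\sigma^2\operatorname{tr}D}{aT}.$$
Clearly $\operatorname{tr}D\le p\delta$. If $Q$ projects on the range of $D$, then also $\operatorname{tr}D=\operatorname{tr}(Q(\Sigma-S))\le\operatorname{tr}\Sigma$. Hence $\operatorname{tr}D\le\max\{1,C\}\tau$.

Lemma 3.1 now gives the claimed bound for $\rho^2$, and for GCV when $q\le1/2$. This covers every case in which the rate tends to zero.

*GCV when $q>1/2$.* Here the claimed rate exceeds $1/2$. Also $\operatorname{tr}\Sigma\le\max\{1,\sqrt2L\}\tau$, and $\operatorname{tr}S=\mathcal O_p(\operatorname{tr}\Sigma)$ by Assumption 3. It therefore suffices to show that
$$\sup_{\alpha\ge a}GCV(\alpha)=\mathcal O_p(\Lambda),\qquad\Lambda:=1+\frac{\operatorname{tr}S}{aT}.$$
The matrix $I-H=\alpha(ZZ'/T+\alpha I)^{-1}$ has eigenvalues $1\ge\mu_1\ge\dots\ge\mu_T>0$, with orthonormal eigenvectors $u_i$ that do not depend on $\alpha$. Let $m$ be the average of the $\mu_i$. Then
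$$GCV(\alpha)\le2\|(I-H)\varepsilon\|_T^2/m^2+2\|ZRb\|_T^2/m^2 .$$
By Jensen's inequality, $1/m\le1+\operatorname{tr}S/(\alpha T)\le\Lambda$. Since also $i\mu_i\le Tm$,
$$\frac{\|(I-H)\varepsilon\|_T^2}{m^2}\le\frac1T\sum_{i=1}^T\min\{\Lambda,T/i\}^2(u_i'\varepsilon)^2 .$$
The right side is free of $\alpha$. Its conditional mean is at most $\sigma^2\int_0^\infty\min\{\Lambda,1/x\}^2dx=2\sigma^2\Lambda$.

Finally, $\|ZRb\|_T^2\le\min\{\alpha,\|S\|\}\|b\|^2$, and
$$\min\{\alpha,\|S\|\}/m\le\|S\|+\operatorname{tr}S/T\le2\|S\| .$$
So $\|ZRb\|_T^2/m^2\le2\Lambda\|S\|\|b\|^2$, where $\|S\|\le L+C$ and $\|b\|\le L^{\gamma/2}W$. ∎

### A.3 Proof of Corollary 3.1

All three quantities are at most $\Delta$. Since $\gamma\le2$,
$$(\bar a+\sqrt q)^\gamma\le\bar a^{\gamma-2}(\bar a+\sqrt q)^2\le2\bar a^\gamma+2qa^{\gamma-2}\le2\psi. \tag{A.1}$$
It remains to show that $\tau/(aT)=\mathcal O_p(\psi)$.

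- Under (a), $\tau\le\sqrt p\,\|\Sigma\|_F\le L\sqrt T$.
- Under (b), $\tau\le p^{3/2}/\sqrt T=\mathcal O_p(\sqrt T)$.
- Under (c), $\tau/(aT)\le q/a$. This is at most $qa^{\gamma-2}$ if $a\le1$, and at most $\bar a^\gamma$ if $a>1$. ∎

### A.4 Proof of Proposition 3.1

The matrix $(S+\alpha I)^{-1}Z'/\sqrt T$ has norm at most $\alpha^{-1/2}$, and $Z'\varepsilon=Z'P\varepsilon$. Hence $v_\alpha'Dv_\alpha\le\delta\eta^2/\alpha$. The bound on $\Delta$ follows from Lemma 3.1 and the moment bound for $\|\varepsilon\|_T^2-\sigma^2$, which needs only Assumption 1.

Let $P_M$ project on the columns of $X$ indexed by $M$. Taking $M=\{1,\dots,N\}$ gives $\mathbf E\eta^2\le\mathbf E\|P_M\varepsilon\|_T^2\le\sigma^2N/T$.

Now let the errors be sub-Gaussian, and let $\zeta\sim\mathcal N(0,I_T)$ be independent of the data. For a fixed set $M$ of size $k$,
$$\mathbf E\,e^{\|P_M\varepsilon\|^2/(4K^2)}=\mathbf E\,e^{\zeta'P_M\varepsilon/(\sqrt2K)}\le\mathbf E\,e^{\|P_M\zeta\|^2/4}\le2^{k/2}.$$
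There are at most $N^k$ such sets. By Markov's inequality and a union bound, for $x>0$,
$$\Pr\big(\eta^2>4K^2q\,(x+\log 2N)\big)\le\sum_{k\ge1}e^{-kx}.$$
Thus $\eta^2=\mathcal O_p(q\log N)$.

Under either of the final conditions, $q$ and $\eta^2$ are $\mathcal O_p(T^{-1/3})$. Therefore
$$\eta^2(1+\sqrt q/a)=\mathcal O_p\big(T^{-1/3}+1/(a\sqrt T)\big).$$
If $a\ge T^{-1/6}$ then $\bar a^\gamma\ge T^{-1/3}$, and otherwise $1/(a\sqrt T)\ge T^{-1/3}$. So $\psi\ge T^{-1/3}$, and (A.1) gives $\Delta=\mathcal O_p(\psi)$. ∎

### A.5 Verification of the examples

*Example 1.* Here $\Sigma=\operatorname{diag}(1,\sqrt q\,I)$, and Assumption 2(iv) holds with $W=1$. With probability tending to one, all $\xi_t^2$ equal $a$.

If $G$ is a $T\times k$ standard Gaussian matrix and $k/T\to0$, the eigenvalues of $G'G/T$ lie in $[1/2,2]$ with probability tending to one (Davidson and Szarek, 2001, Theorem II.13). The lower right block of $S$ therefore has its spectrum in $[a/2,2a]$. The off-diagonal block has norm $\mathcal O_p(\sqrt{aq})$. Since $a=o(\sqrt q)$, we get $\delta\le2\sqrt q$. So Assumptions 1–3 hold, and (3.2) gives $GCV\to1$ uniformly.

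By eigenvalue interlacing, at least $p-2$ eigenvalues of $S$ lie in $[a/2,2a]$. Expanding $v_\alpha$ in an eigenbasis of $S$ gives, for all $\alpha\ge a$ and a single $\chi^2_{p-2}$ variable,
$$v_\alpha'\Sigma v_\alpha\ge\sqrt q\,\|v_\alpha\|^2\ge\sqrt q\;\frac{a}{18\alpha^2}\;\frac{\chi^2_{p-2}}{T}.$$
On $[a,\bar a]$ this is at least of order $T^{1/10}/\log^2T$. At $\alpha=a$ it is of order $q^{3/2}/a=\tau/(aT)$. The claims follow from $\rho^2(\alpha)\ge\frac12v_\alpha'\Sigma v_\alpha-B_\alpha$.

*Example 2.* The sample correlation of $x_1$ with $Y$ tends to $1/\sqrt2$, so $x_1$ is selected. The number $k$ of irrelevant predictors that pass is binomial, and $k/T^{9/10}\to1$ in probability. We have $\Sigma=\operatorname{diag}(1,1,T^{-1}I)$ and $b=\Sigma b$.

Write the irrelevant columns as $T^{-1/2}g_j$ with $g_j\sim\mathcal N(0,I_T)$. Selection depends only on the direction of the centered $g_j$. That direction is independent of the sample mean of $g_j$ and of the length of its centered part. So the selected $\|g_j\|^2$ are i.i.d. $\chi^2_T$, and the irrelevant block of $S$ has trace at most $2q$. The leading $2\times2$ block is $I+\mathcal O_p(T^{-1/2})$. As $S\succeq0$, the off-diagonal block has norm at most $2\sqrt q$. Hence $\delta\le3\sqrt q$, and Assumption 2 holds.

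Write $Y=\bar Y\mathbf 1+cy$, where $y$ is a centered unit vector and $c=\mathcal O_p(\sqrt T)$. Given $Y$ and $\widehat M$, the selected vectors $h_j:=\operatorname{sign}(g_j'y)\,g_j$ are i.i.d., with $\mathbf E\|h_j\|^2=T$. By rotational symmetry their mean is $\nu y$, where $\nu\ge\frac12\mathbf E\chi_{T-1}\ge\sqrt T/3$ for large $T$. Their average $\bar h$ thus satisfies $\|\bar h-\nu y\|^2=\mathcal O_p(T/k)$.

The fit $\bar Y\mathbf 1+c\bar h/\nu$ has mean squared residual $\mathcal O_p(1/k)$. Its coefficient vector has squared norm $\bar Y^2+c^2T/(\nu^2k)=\mathcal O_p(T/k)$. Ridge minimizes the penalized criterion, so
$$\sup_{\alpha\le\bar a}\|Y-Z\widehat b_\alpha\|_T^2=\mathcal O_p\big(1/k+\bar aT/k\big)\to0 .$$
The denominator of GCV tends to one because $q\to0$. Hence $GCV\to0$ uniformly, whereas $\rho^2\ge\sigma^2=1$. ∎
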